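# Optimality of Data-Functional Strategies for Indirect Noisy Observations: A Characterization by Type and Cotype

Claude

*Autonomous unpublished manuscript*

An element $x$ of the unit ball of a Banach space $X$ is observed through a linear operator $A$ in Gaussian white noise. A linear image $Sx$ in a Banach space $Z$ is to be recovered with small mean square error. For real-valued $S$ it is classical that a precomputed linear functional of the data is optimal up to a constant. This paper determines how far that principle extends. For infinite-dimensional $X$ and $Z$, linear methods attain the optimal order of accuracy for all bounded $A$ and $S$ if and only if $X$ has type 2 and $Z$ has cotype 2. In that case the optimal accuracy is equivalent to a Gaussian modulus of continuity, uniformly in the operators and the noise level. Otherwise there is one pair of compact operators for which the ratio of the linear to the minimal error is unbounded as the noise level tends to zero.

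*Key Words:* inverse problems; data-functional strategy; linear minimax estimation; Gaussian white noise; type and cotype.

## 1. INTRODUCTION

Let $X$ be a real Banach space and let $A$ be a bounded linear operator from $X$ to a separable Hilbert space $Y$. An unknown $x$ with $\|x\|\le1$ is observed as

$$y_\delta=Ax+\delta\xi, \tag{1}$$

where $\xi$ is Gaussian white noise and $\delta>0$ is known. We want to recover $Sx$, for a bounded linear operator $S$ from $X$ to a real Banach space $Z$.

For $Z=\mathbb R$, the data-functional strategy of Anderssen [1] replaces the functional $S$ on the solution by a functional on the data, computed before any measurement is taken. Mathé and Pereverzev [15] showed that in Hilbert scales this strategy has optimal order, both for complete data and for sufficiently rich finite designs. Behind their result stands the fact that linear estimators of one functional are nearly minimax on every convex symmetric class; see Ibragimov and Khas'minskii [10] and Donoho [4].

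Often the quantity of interest is a whole family of functionals, such as a derivative on a subdomain, a boundary trace, or the solution itself in a weaker norm. The strategy then reads

$$Ly_\delta=\sum_{j=1}^n\langle y_\delta,\varphi_j\rangle\,z_j,\qquad \varphi_j\in Y,\ z_j\in Z, \tag{2}$$

with all ingredients precomputed. These are the linear methods of finite rank. Their optimality is no longer automatic. With direct data and Euclidean error it holds on ellipsoids [20], but it fails on $\ell_p$ balls and related smoothness classes when $p<2$ [5, 18].

**Problem 1.A.** Find conditions on $X$ and $Z$ under which (2) has optimal order for all $A$ and $S$, and determine the accuracy.

Section 3 does so for $X$ of type 2 and $Z$ of cotype 2. The argument is short and follows the classical route through Gaussian priors. Our main concern is whether anything lies beyond these conditions.

**Problem 1.B.** For which error norms are linear methods optimal up to a constant on all ellipsoids?

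**Problem 1.C.** For which solution spaces $X$ are they always optimal, for at least one infinite-dimensional $Z$?

Write $\mathcal E(A,S,\delta)$ for the minimal error of all methods and $\mathcal E^{\rm lin}(A,S,\delta)$ for that of the methods (2). Precise definitions follow in Section 2. The three problems are settled together.

**Theorem 1.1.** *For infinite-dimensional real Banach spaces $X$ and $Z$ the following are equivalent.*

*(i) $X$ has type 2 and $Z$ has cotype 2.*

*(ii) There is $c<\infty$ such that $\mathcal E^{\rm lin}(A,S,\delta)\le c\,\mathcal E(A,S,\delta)$ for all bounded $A$, $S$ and all $\delta>0$.*

*(iii) For all compact $A:X\to\ell_2$ and $S:X\to Z$ we have $\mathcal E^{\rm lin}(A,S,\delta)\asymp\mathcal E(A,S,\delta)$ as $\delta\to0$, with constants that may depend on $A$ and $S$.*

The familiar examples in which linear methods fail exploit sparsity in an unconditional basis. A general Banach space has no such basis. It may also fail to have type 2 or cotype 2 without containing the spaces $\ell_p^n$ uniformly for any $p\ne2$. Necessity therefore needs arguments that do not refer to coordinates.

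The harder part is Problem 1.B, treated in Section 4. We show that a difficult estimation problem produces a martingale which is large in $Z$ but occupies only a small part of the noise. If cotype 2 fails, too many such martingales fit into one Gaussian vector. Problem 1.C is treated in Section 5 by a weighted least squares method. Section 6 assembles the finite-dimensional counterexamples into a single problem.

## 2. SETUP

The data (1) are understood as the sequence of their coordinates in an orthonormal basis of $Y$. A *method* is a strongly measurable map $M$ from the data to $Z$. With $B_X$ the unit ball of $X$, its error is

$$\operatorname{err}(M):=\sup_{x\in B_X}\big(\mathbb E\|Sx-M(y_\delta)\|^2\big)^{1/2}.$$

Then $\mathcal E(A,S,\delta)$ is the infimum over all methods, and $\mathcal E^{\rm lin}(A,S,\delta)$ is the infimum over (2). Replacing $A$ by $A/\delta$ reduces everything to $\delta=1$. This is the noise level whenever none is shown.

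We write $|\cdot|$ for Euclidean norms, $e_i$ for unit vectors, and $g$ for a standard Gaussian vector. For a random vector $\zeta$ we put $\|\zeta\|_{L_2}=(\mathbb E\|\zeta\|^2)^{1/2}$. For a finite rank operator $u$ on a Hilbert space let $\ell(u):=\|ug\|_{L_2}$. Then

$$\|u\|\le\ell(u),\qquad \ell(uv)\le\ell(u)\|v\|,\qquad \mathbb E\|ug\|\ge\tfrac35\,\ell(u). \tag{3}$$

The last bound follows from $\operatorname{Var}\|ug\|\le\|u\|^2\le\frac\pi2(\mathbb E\|ug\|)^2$. A linear method satisfies

$$\max\{\|S-LA\|,\ \delta\ell(L)\}\le\operatorname{err}(L)\le\|S-LA\|+\delta\ell(L). \tag{4}$$

The type 2 constant $T_2(X)$ and the cotype 2 constant $C_2(Z)$ are the least constants such that

$$\ell(u)\le T_2(X)\Big(\sum_i\|ue_i\|^2\Big)^{1/2},\qquad \Big(\sum_i\|ve_i\|^2\Big)^{1/2}\le C_2(Z)\,\ell(v)$$

for all $n$, all $u:\mathbb R^n\to X$ and all $v:\mathbb R^n\to Z$. A space has type 2, or cotype 2, if the respective constant is finite. Random signs in place of Gaussian variables define the same classes [14, Chap. 9].

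We say that a space *contains $\ell_p^n$ uniformly* if it has a 2-isomorphic copy of $\ell_p^n$ for every $n$. Five known results will be used.

**(F1)** (Dvoretzky; see [14, Chap. 9].) Every infinite-dimensional Banach space contains $\ell_2^n$ uniformly.

**(F2)** (Maurey and Pisier [17].) If $Z$ does not contain $\ell_\infty^n$ uniformly, it has some finite cotype $q\ge2$. In particular there is $C_q<\infty$ such that, with independent random signs $r_j$,

$$m^{2/q-1}\sum_{j=1}^m\|z_j\|^2\le C_q^2\,\mathbb E\Big\|\sum_{j=1}^m r_jz_j\Big\|^2\qquad(m\in\mathbb N,\ z_j\in Z). \tag{5}$$

**(F3)** (Pisier [21; 22, Chap. 2].) Let $\kappa(X)$ be the supremum over $n$ of the norms of the projections $\phi\mapsto\sum_{i\le n}g_i\,\mathbb E[g_i\phi]$ on square integrable $X$-valued functions of $g$. If $X$ does not contain $\ell_1^n$ uniformly, then $\kappa(X)<\infty$. For finite-dimensional $F$ we have $\kappa(F^*)=\kappa(F)\le c\log(1+\dim F)$, with $c$ absolute.

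**(F4)** (Talagrand [23]; see [14, Chap. 12].) There is an absolute constant $c_0$ with the following property. If a random vector $\zeta$ in $\mathbb R^n$ satisfies $\mathbb Ee^{\langle f,\zeta\rangle}\le e^{|f|^2/2}$ for all $f$, then $\|u\zeta\|_{L_2}\le c_0\ell(u)$ for all $u:\mathbb R^n\to Z$. The usual statement concerns first moments. To pass to second moments, apply it to $N$ independent copies with the norm of $\ell_2^N(Z)$, divide by $\sqrt N$, and let $N\to\infty$.

**(F5)** (Caffarelli [2].) If a probability measure on $\mathbb R^n$ has a log-concave density with respect to the standard Gaussian measure, then it is the law of $\Psi(g)$, where $\Psi$ is the gradient of a convex function and is 1-Lipschitz.

We also record three elementary facts.

**Lemma 2.1.** *(a) It suffices to consider methods bounded by $2\|S\|$.*

*(b) Replacing $B_X$ by $rB_X$, $r\ge1$, increases $\mathcal E$ by at most the factor $r$.*

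*(c) If $A=(A',A'')$ maps into an orthogonal sum and $\|A''\|\le\delta$, then $\mathcal E^{\rm lin}(A',S,\delta)\le3\,\mathcal E^{\rm lin}(A,S,\delta)$.*

**Proof.** For (a), replace all larger values by $0$. For (b), take a bounded $M$ and average $rM(y/r+\delta\sqrt{1-r^{-2}}\,\xi')$ over an independent white noise $\xi'$. For (c), write $L=(L',L'')$. Then $\|S-L'A'\|\le\|S-LA\|+\delta\ell(L)$ and $\ell(L')\le\ell(L)$, so (4) applies. ∎

Finally, let $\Lambda(X,Z)$ be the supremum of $\mathcal E^{\rm lin}(A,S)/\mathcal E(A,S)$ over all finite-dimensional subspaces $F\subset X$, all $A:F\to\mathbb R^k$, $k\in\mathbb N$, and all nonzero $S:F\to Z$. The denominator is positive by Proposition 3.1 below.

**Remark 2.1.** For direct data and Euclidean error, Donoho, Liu and MacGibbon [6] proved near-optimality of linear estimators on orthosymmetric, quadratically convex sets. Converse results for orthosymmetric sets are discussed in [3, 6]. Neykov [19] uses type 2 as a sufficient condition for efficient near-optimal estimation in the same direct model.

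The closest work for arbitrary $A$ and $S$ is that of Juditsky and Nemirovski [11, 12]. Using Gaussian priors, they prove optimality up to logarithmic factors when the solution set and the dual ball of the error norm are ellitopes or spectratopes. They also compute the estimators, which we do not attempt. For exact data, the sufficiency of type 2 and cotype 2 is a consequence of Maurey's extension theorem [16]. We know of no earlier proof that either condition is necessary in general Banach spaces.

## 3. THE OPTIMAL ACCURACY UNDER TYPE 2 AND COTYPE 2

For one functional, the accuracy is governed by the modulus $\sup\{|Sx|:\|x\|\le1,\ \|Ax\|\le\delta\}$; see [4, 15]. We replace the single element $x$ by a Gaussian vector and define

$$\Omega(A,S,\delta):=\sup\big\{\ell(SU):\ k\in\mathbb N,\ U:\mathbb R^k\to X,\ \ell(U)\le1,\ \|AU\|\le\delta\big\}.$$

Problem 1.A is answered by

**Theorem 3.1.** *If $X$ has type 2 and $Z$ has cotype 2, then for all $A$, $S$ and $\delta$,*

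$$\tfrac1{40}\,\Omega(A,S,\delta)\le\mathcal E(A,S,\delta)\le\mathcal E^{\rm lin}(A,S,\delta)\le8\,T_2(X)\,C_2(Z)\,\Omega(A,S,\delta).$$

The lower bound needs no assumption on the spaces.

**Proposition 3.1.** *For arbitrary $X$ and $Z$ we have $\mathcal E\ge\Omega/40$.*

**Proof.** Let $\delta=1$, $\ell(U)\le1$ and $\|AU\|\le1$. Generate the data from $x=Ug/4$. Given the data, $g$ is Gaussian with a fixed covariance, which is at least $I/2$. Let $g'$ be a conditionally independent copy. Then $g-g'$ is centered Gaussian with covariance at least $I$. Hence $\Delta:=\|SU(g-g')\|$ satisfies $\|\Delta\|_{L_2}\ge\ell(SU)$.

The event that $\|Ug\|>4$ or $\|Ug'\|>4$ has probability at most $1/8$. Outside it, both $Ug/4$ and $Ug'/4$ belong to $B_X$. For any method $M$, (3) together with the triangle and Cauchy–Schwarz inequalities gives

$$\tfrac35\|\Delta\|_{L_2}\le\mathbb E\Delta\le8\operatorname{err}(M)+8^{-1/2}\|\Delta\|_{L_2}.$$

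Thus $\operatorname{err}(M)\ge\ell(SU)/40$. ∎

**Proof of Theorem 3.1.** Let $\delta=1$ and $\rho:=2T_2(X)C_2(Z)\Omega$. We first restrict $A$ and $S$ to a finite-dimensional subspace $F\subset X$ and show that

$$\lambda_F:=\min_{L:A(F)\to S(F)}\big(\|S-LA\|_{F\to Z}+\ell(L)\big)\le\rho. \tag{6}$$

Apply the Hahn–Banach theorem to the distance of $(S,0)$ from the subspace of pairs $(LA,-L)$. It yields $W:S(F)\to F$ of nuclear norm at most one with

$$\operatorname{tr}(SW)=\lambda_F,\qquad |\operatorname{tr}(LAW)|\le\ell(L)\quad\text{for all }L.$$

Write $W=U_0V$, where $U_0e_i=x_i$ and $Vz=(z_i^*(z))_i$, with $\sum\|x_i\|^2\le1$ and $\sum\|z_i^*\|^2\le1$. Put

$$N=(AU_0)^*AU_0,\qquad U=U_0(I+N)^{-1/2},\qquad R=SU(I+N)^{-1/2}.$$

Then $\ell(U)\le T_2(X)$ and $\|AU\|\le1$, so $\ell(SU)\le T_2(X)\Omega$. Since $SU_0=R+RN$ and $R(AU_0)^*=SU(AU)^*$, we get

$$\lambda_F=\sum_i z_i^*(Re_i)+\operatorname{tr}\big(SU(AU)^*AW\big)\le C_2(Z)\ell(R)+\ell\big(SU(AU)^*\big)\le2C_2(Z)\ell(SU).$$

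This proves (6). Extend a minimizer $L_F$ by zero on $A(F)^\perp$.

To pass to all of $X$, take an ultrafilter on the finite-dimensional subspaces which contains every set $\{F:F\supset F_0\}$. The seminorm $p(y):=\lim_F\|L_Fy\|$ satisfies

$$p(y)\le\rho\|y\|,\qquad \|Sx\|\le\rho\|x\|+p(Ax).$$

Moreover, $\sum_jp(\varphi_j)^2\le C_2(Z)^2\rho^2$ for orthonormal $\varphi_j$. Given $\eta>0$, a maximal orthonormal system with $p(\varphi_j)>\eta$ is therefore finite. The orthogonal projection $Q$ onto its span obeys $p((I-Q)y)\le\eta\|y\|$.

Choose $x_1,\dots,x_m\in B_X$ such that the $QAx_i$ form an $\eta$-net of $QA(B_X)$. Then choose $F$ containing them, with $\|L_F(I-Q)Ax_i\|\le\eta\|A\|+\eta$ for all $i$. For $x\in B_X$ with $\|QA(x-x_i)\|\le\eta$ we have

$$Sx-L_FQAx=S(x-x_i)+(S-L_FA)x_i+L_F(I-Q)Ax_i+L_FQA(x_i-x).$$

The four terms have norms at most $2\rho+O(\eta)$, $\rho$, $O(\eta)$ and $O(\eta)$. As $\ell(L_FQ)\le\rho$, (4) gives $\mathcal E^{\rm lin}\le4\rho$ when $\eta\to0$. ∎

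**Remark 3.1.** If only a finite orthonormal design is observed, as in [15], the theorem applies to $Q_nA$, where $Q_n$ projects onto the design. The constants do not depend on the design.

## 4. THE NECESSARY CONDITION ON THE ERROR NORM

Together with Theorem 3.1, the next result solves Problem 1.B.

**Theorem 4.1.** *Suppose that, for some $\lambda<\infty$, the bound $\mathcal E^{\rm lin}\le\lambda\,\mathcal E$ holds for all $Z$-valued problems on finite-dimensional Hilbert spaces. Then $Z$ has cotype 2. The hypothesis holds, with $\lambda=2\Lambda(X,Z)$, whenever $\dim X=\infty$ and $\Lambda(X,Z)<\infty$.*

Two propositions prepare the proof. The first excludes maximum norms. It uses block thresholding, as in [9], on a tree of the kind familiar from lower bounds for Gaussian processes.

**Proposition 4.1.** *For every $J\in\mathbb N$ there is a problem on a finite-dimensional Hilbert space, with values in some $\ell_\infty^N$, for which $\mathcal E^{\rm lin}\ge J/3$ and $\mathcal E\le6$.*

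**Proof.** Let $k_1\le\dots\le k_J$ be integers, to be fixed below. A *leaf* is a sequence $v=(v_1,\dots,v_J)$ with $v_j\in\{-1,1\}^{k_j}$. Its *node* of level $j$ is $v_{<j}=(v_1,\dots,v_{j-1})$. Each node $w$ of level $j$ carries a block $x_w\in\mathbb R^{k_j}$, and we put $a_w=|x_w|^2/k_j$. We observe $y_w=x_w+\xi_w$ for all nodes. The norm of $x$ and the quantity of interest, indexed by the leaves, are

$$\|x\|^2=\frac1J\sum_wa_w,\qquad (Sx)_v=\sum_{j=1}^J\frac{\langle v_j,x_{v_{<j}}\rangle}{k_j}.$$

By the Cauchy–Schwarz inequality, $\|S\|\le J$.

Let $L$ be linear, with rows $L_v$. Let $x^v$ have the block $v_j$ at the node $v_{<j}$ for each $j$, and vanish elsewhere. Then $\|x^v\|=1$ and $(Sx^v)_v=J$. By (4), $\langle L_v,x^v\rangle\ge J-\operatorname{err}(L)$.

Define a random leaf $v(\xi)$ recursively by $v_j=\operatorname{sign}\xi_{v_{<j}}$, coordinatewise. Then $\mathbb E[\xi\mid v(\xi)=v]=\sqrt{2/\pi}\,x^v$. Consequently

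$$\operatorname{err}(L)\ge\mathbb E\langle L_{v(\xi)},\xi\rangle\ge\sqrt{2/\pi}\,\big(J-\operatorname{err}(L)\big),$$

and so $\operatorname{err}(L)\ge J/3$.

For the nonlinear method put $\theta=J^{-2}$. Keep a block $y_w$ of level $j$ if $|y_w|^2/k_j>1+2\theta$, and replace it by zero otherwise. Apply $S$ and truncate each coordinate to $[-J,J]$.

Fix $\|x\|\le1$ and call a node *active* if $a_w>\theta$. There are at most $J^3$ active nodes, so the paths from the root to them contain at most $J^4$ edges $(w,v_j)$. Consider the event that

- $\big||y_w|^2/k_j-1-a_w\big|\le\theta$ and $|\xi_w|^2\le4k_j$ for every node $w$, where $j$ is its level;
- $|\langle v_j,\xi_w\rangle|/k_j\le1/J$ for each of those edges.

The variance of $|y_w|^2/k_j$ is $(2+4a_w)/k_j\le6J/k_j$. By Chebyshev's inequality, the event fails with probability at most

$$\frac{J^6}{k_1}+\sum_{j=1}^J2^{k_1+\dots+k_{j-1}}\,\frac{7J^5}{k_j}.$$

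Choosing the $k_j$ successively, we make this at most $J^{-2}$.

On the event, every kept node is active and every discarded node has $a_w\le3\theta$. Consider the error in a coordinate $v$. The discarded nodes on its path contribute at most $\sqrt3$ in total. The deepest kept node contributes at most 2. Every other kept node is followed by an edge leading to an active node, and so contributes at most $1/J$. The error is thus less than 5 on the event. It is always at most $2J$, whence $\mathcal E^2\le25+4$. ∎

The second proposition is the central step. It extracts from any difficult problem a random vector which is large in $Z$ and whose variance is controlled by the solution set.

**Proposition 4.2.** *Let $Z$ satisfy (5), let $\beta>0$, and put $\varepsilon=1/\lceil(8C_q/\beta)^q\rceil$. Let $K$ be a compact convex symmetric subset of a Euclidean space $H$, and let $u:H\to Z$ satisfy $\ell(u)\le1$. Suppose that the minimal error of recovering $ux$ from $x+\xi$, $x\in K$, exceeds $\beta$.*

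*Then for each $0<\eta\le1$ there are random vectors $d\in2K$ and $\zeta\in H$, and a random symmetric operator $0\le Q\le2I$ with finitely many values, such that*

$$\mathbb E\exp\big(\langle f,\zeta\rangle-\tfrac12\langle Qf,f\rangle\big)\le1\qquad(f\in H), \tag{7}$$

$$\mathbb EQ\le\mathbb E[d\otimes d]+\eta I,\qquad \|u\zeta\|_{L_2}\ge\varepsilon. \tag{8}$$

**Proof.** *Step 1: a second draw from the posterior.* Uniformly bounded methods have equicontinuous risk functions. By Lemma 2.1(a), the minimal error over some finite subset of $K$ therefore still exceeds $\beta$. The minimax theorem for finite parameter sets gives a prior $\pi$ on this subset with Bayes risk greater than $\beta^2$.

Draw $x$ from $\pi$ and put $y=x+\xi$. Given $y$, draw $x'$ independently of $x$ from the posterior

$$p(x'\mid y)=\frac{\pi(x')\exp(\langle x',y\rangle-|x'|^2/2)}{\sum_w\pi(w)\exp(\langle w,y\rangle-|w|^2/2)}. \tag{9}$$

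Let $\hat x(y)\in K$ be the posterior mean, and define $d:=\mathbb E[\xi\mid x,x']$. Then $\mathbb Ed=0$.

Given $(x,x')$, the noise $\xi$ has a density proportional to $p(x'\mid x+\xi)$ with respect to the standard Gaussian measure. Since $\nabla_y\,p(x'\mid y)=p(x'\mid y)(x'-\hat x(y))$, Gaussian integration by parts gives

$$d=\mathbb E[x'-\hat x(y)\mid x,x']\in2K.$$

The triples $(x,x',y)$ and $(x',x,y)$ have the same law. Hence $d':=\mathbb E[y-x'\mid x,x']$ has the law of $d$, and $d-d'=x'-x$. By Jensen's inequality,

$$\beta<\|u(x-\hat x(y))\|_{L_2}\le\|u(x-x')\|_{L_2}\le2\|ud\|_{L_2}. \tag{10}$$

*Step 2: the martingale.* The function (9) is log-concave in $y$. By (F5), the conditional law of $\xi$ is that of $\Psi_{x,x'}(g)$, where the derivative of $\Psi_{x,x'}$ is almost everywhere symmetric and between $0$ and $I$.

Let $(W_s)$ be a Brownian motion in $H$, independent of $(x,x')$, and put $\tilde\xi=\Psi_{x,x'}(W_1)$. Unconditionally, $\tilde\xi$ is standard Gaussian. Itô's formula for the heat extension of $\Psi_{x,x'}$ gives

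$$\tilde\xi=d+\int_0^1\Gamma_s\,dW_s,\qquad \Gamma_s=\mathbb E[D\Psi_{x,x'}(W_1)\mid x,x',W_s],\qquad 0\le\Gamma_s\le I.$$

Define

$$\zeta:=\int_0^1(I-\Gamma_s)\,dW_s,\qquad Q_0:=\int_0^1(I-\Gamma_s)^2\,ds\le I.$$

The exponential martingale yields (7) for $Q_0$. As $(I-\Gamma_s)^2\le I-\Gamma_s^2$, Itô's isometry gives

$$\mathbb EQ_0\le I-\mathbb E\operatorname{Cov}(\xi\mid x,x')=\mathbb E[d\otimes d].$$

Round $Q_0$ up to an operator $Q$ with finitely many values and $Q_0\le Q\le Q_0+\eta I$. Then (7) and the first part of (8) hold.

*Step 3: the size of $\zeta$.* By construction,

$$d+W_1=\tilde\xi+\zeta,$$

where $d$ is independent of $W_1$, and both $W_1$ and $\tilde\xi$ are standard Gaussian. So the noise absorbs an independent copy of $d$ at the price $\zeta$. This can be repeated.

Let $d_1,d_2,\dots$ be independent copies of $d$, independent of $g$, and put $b_m=\|u(d_1+\dots+d_m+g)\|_{L_2}$. Applying the identity to the last two summands gives $b_m\le b_{m-1}+\|u\zeta\|_{L_2}$. Also $b_0\le1$. By (5), symmetrization and Jensen's inequality,

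$$m^{1/q}\|ud\|_{L_2}\le2C_q\|u(d_1+\dots+d_m)\|_{L_2}\le2C_qb_m\le2C_q\big(1+m\|u\zeta\|_{L_2}\big).$$

For $m=1/\varepsilon$, the left side is at least $4C_q$ by (10). Hence $\|u\zeta\|_{L_2}\ge\varepsilon$. ∎

**Proof of Theorem 4.1.** We start with the last assertion. By (F1), any finite-dimensional ellipsoid $K$ can be placed in a subspace $F\subset X$ so that $K\subset B_F\subset2K$. Lemma 2.1(b) then gives the hypothesis with $\lambda=2\Lambda(X,Z)$.

Now assume the hypothesis. Suppose $j:\ell_\infty^N\to Z$ satisfies $\|a\|\le\|ja\|\le2\|a\|$. By the Hahn–Banach theorem, $j^{-1}$ extends to a contraction from $Z$ to $\ell_\infty^N$. Composing the problem of Proposition 4.1 with $j$ would give $J/3\le12\lambda$. So $Z$ does not contain $\ell_\infty^n$ uniformly, and (5) holds for some $q<\infty$.

Take $\varepsilon$ from Proposition 4.2 for $\beta=1/(13\lambda)$, and fix an integer $m$ with

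$$m^{2/q}\varepsilon^2>6c_0^2C_q^2. \tag{11}$$

Let $\gamma_n\le\sqrt n$ be the cotype 2 constant of $Z$ for operators on $\mathbb R^n$ only. We show that $\gamma_n\le9m$ for every $n$.

*Step 1: an ellipsoid whose large sections are all difficult.* Choose $u:\mathbb R^n\to Z$ with $\ell(u)=1$, and functionals $z_i^*$ with $\sum\|z_i^*\|^2=1$, such that $\sum z_i^*(ue_i)\ge\gamma_n/2$. Let $Vz=(z_i^*(z))_i$. After composing $u$ with an orthogonal matrix, we may assume that $D:=Vu$ is positive semidefinite and that $t:=\operatorname{tr}D\ge\gamma_n/2$.

On $H_0=\operatorname{ran}D$ consider the Hilbert norm $\|x\|_D^2=t\langle Dx,x\rangle$, with unit ball $K$. Put $\tau(Q)=\operatorname{tr}(DQ)/t$. Call an orthogonal projection $P$ onto a subspace $H\subset H_0$ *large* if $\tau(P)\ge1/2$.

Let $P$ be large, and let $L$ be a linear method for recovering $ux$ from $x+P\xi$, $x\in K\cap H$. We have $\sum_i\|Pe_i\|_D^2=t\operatorname{tr}(DP)\le t^2$. Splitting $uP=(u-L)P+LP$ and using (4), we obtain

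$$t\,\tau(P)=\operatorname{tr}(VuP)\le\Big(\sum_i\|uPe_i\|^2\Big)^{1/2}\le t\operatorname{err}(L)+\gamma_n\ell(L)\le3t\operatorname{err}(L).$$

The linear error is thus at least $1/6$, and by hypothesis the minimal error exceeds $\beta$.

Apply Proposition 4.2 in $H$ with $\eta=\min\{1,t^{-2}\}$. Since $\tau(d\otimes d)\le4/t^2$ for $d\in2K$, we get a pair $(\zeta^P,Q^P)$ which satisfies (7) for all $f\in\mathbb R^n$, and

$$0\le Q^P\le2P,\qquad \mathbb E\,\tau(Q^P)\le5/t^2,\qquad \|u\zeta^P\|_{L_2}\ge\varepsilon. \tag{12}$$

*Step 2: packing these vectors into the noise.* Let $P_1$ be the projection onto $H_0$. For $j=1,\dots,m$ proceed as follows. If $P_j$ is large, draw $(\zeta_j,Q_j)$, conditionally on the past, from the law of $(\zeta^{P_j},Q^{P_j})$. Otherwise put $\zeta_j=0$ and $Q_j=0$. Let $R_j$ be the spectral projection of $Q_j$ for the eigenvalues above $1/m$, and set $P_{j+1}=P_j-R_j$. Only finitely many projections can occur, so no question of measurability arises.

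The $R_j$ are mutually orthogonal, and $R_j/m\le Q_j\le2R_j+I/m$. Therefore

$$\sum_{j=1}^mQ_j\le3I,\qquad \mathbb E\big[1-\tau(P_{m+1})\big]=\sum_{j=1}^m\mathbb E\,\tau(R_j)\le\frac{5m^2}{t^2}.$$

For fixed signs $r_j$, successive conditioning in (7) gives $\mathbb E\exp\langle f,\sum r_j\zeta_j\rangle\le\exp(3|f|^2/2)$. By (F4),

$$\mathbb E\Big\|\sum_jr_j\,u\zeta_j\Big\|^2\le3c_0^2. \tag{13}$$

Suppose that $t^2\ge20m^2$. By Markov's inequality, with probability at least $1/2$ all $P_j$ are large. Then (12) gives $\mathbb E\|u\zeta_j\|^2\ge\varepsilon^2/2$ for each $j$. Averaging (13) over the signs and applying (5), we find $m^{2/q}\varepsilon^2/2\le3c_0^2C_q^2$. This contradicts (11). Hence $\gamma_n\le2t\le9m$. ∎

**Remark 4.1.** Representing a strongly log-concave law by a stochastic integral with bounded integrand is a known device; see [7]. Here it is applied to the noise conditioned on both $x$ and $x'$. That law is strongly log-concave however irregular the prior is.

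## 5. THE NECESSARY CONDITION ON THE SOLUTION SPACE

With cotype 2 established, we can treat Problem 1.C.

**Theorem 5.1.** *If $X$ and $Z$ are infinite-dimensional and $\Lambda(X,Z)<\infty$, then $X$ has type 2.*

By Theorem 4.1 we have $C_2(Z)<\infty$. The theorem rests on the following estimate, in which the use of $\kappa(F)$ to dualize the norm $\ell$ goes back to Figiel and Tomczak-Jaegermann [8].

**Proposition 5.1.** *Under these assumptions, let $x_1,\dots,x_k\in X$ be linearly independent, with span $F$ and $\sum\|x_i\|^2\le1$. Then*

$$\Big\|\sum_ig_ix_i\Big\|_{L_2}\le32\,C_2(Z)^2\,\Lambda(X,Z)^2\,\kappa(F). \tag{14}$$

**Proof.** Let $Ue_i=x_i$. Choose an $F^*$-valued function $\phi$ of $g$ with $\|\phi\|_{L_2}=1$ and $\mathbb E\langle\phi,Ug\rangle=\ell(U)$. Define $V:F\to\mathbb R^k$ by $V^*e_i=\mathbb E[g_i\phi]$. Then $\operatorname{tr}(VU)=\ell(U)$ and $\ell(V^*)\le\kappa(F)$. After multiplying $V$ by an orthogonal matrix, we may assume that $G:=VU$ is positive semidefinite, with $\operatorname{tr}G\ge\ell(U)$.

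By (F1) there is $j:\mathbb R^k\to Z$ with $|h|\le\|jh\|\le2|h|$. On $F$ consider the problem

$$A=U^{-1},\qquad S=jG^{1/2}A.$$

For a linear method $L$ we have $Sx_i=(S-LA)x_i+Le_i$. Hence

$$(\operatorname{tr}G)^{1/2}\le\Big(\sum_i\|Sx_i\|^2\Big)^{1/2}\le\|S-LA\|+C_2(Z)\ell(L)\le2C_2(Z)\operatorname{err}(L). \tag{15}$$

For a nonlinear method, let $\hat b$ be the metric projection of $G^{1/2}y$ onto the convex set $G^{1/2}A(B_F)$, and return $j\hat b$. With $b=G^{1/2}Ax$ we can write $\hat b-b=G^{1/2}Ah$, where $\|h\|\le2$. The variational inequality of the projection and the identity $GA=V$ give

$$|\hat b-b|^2\le\langle G^{1/2}\xi,\hat b-b\rangle=\langle\xi,Vh\rangle\le2\|V^*\xi\|.$$

Thus $\mathcal E(A,S)^2\le8\kappa(F)$. Together with (15) and the definition of $\Lambda(X,Z)$, this proves (14). ∎

**Proof of Theorem 5.1.** Suppose $X$ contained $\ell_1^n$ uniformly. For the suitably scaled basis vectors of these copies, the left side of (14) would be at least of order $\sqrt n$. By (F3), the right side is $O(\log n)$. This is impossible, so $\kappa(X)<\infty$ by (F3).

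Since $\kappa(F)\le\kappa(X)$, (14) is the type 2 inequality for linearly independent families. In an infinite-dimensional space, every finite family is a limit of such families. ∎

## 6. ASYMPTOTIC ISSUES

So far the counterexamples live on subspaces and change with the constant to be refuted. We now produce one problem on $X$ itself.

**Theorem 6.1.** *Let $X$ and $Z$ be infinite-dimensional. If $X$ fails to have type 2 or $Z$ fails to have cotype 2, then there are compact operators $A:X\to\ell_2$ and $S:X\to Z$ with*

$$\limsup_{\delta\to0}\frac{\mathcal E^{\rm lin}(A,S,\delta)}{\mathcal E(A,S,\delta)}=\infty.$$

The subspaces involved need not be well complemented. Additional, very precise observations make up for this.

**Proposition 6.1.** *Let $F\subset X$ be finite-dimensional, let $A_0:F\to\mathbb R^k$ be injective, and let $S_0:F\to Z$ be nonzero. There are finite rank operators $\tilde A$ and $\tilde S=\tilde L\tilde A$ on $X$ such that $\tilde A=(A_0,0)$ and $\tilde S=S_0$ on $F$, and*

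$$\mathcal E(\tilde A,\tilde S)\le6\,\mathcal E(A_0,S_0).$$

**Proof.** Let $P$ be any bounded projection onto $F$. Choose $f_1,\dots,f_N\in B_{X^*}$ with $\|v\|\le2\max_i|f_i(v)|$ for $v\in F$, and put $Tx=(f_i(x-Px))_i$. Then

$$\|Px\|\le2\|x\|+2|Tx|\qquad(x\in X). \tag{16}$$

For a large number $s$ set $\tilde A=(A_0P,sT)$ and $\tilde S=S_0P$. Since $A_0$ is injective, $\tilde S$ factors through $\tilde A$. Denote the two blocks of data by $y_1,y_2$ and their noises by $\xi_1,\xi_2$.

Fix a finite subset of $B_X$ whose image under $sT$ is a 1-net of $sT(B_X)$. Let $\tilde x$ minimize $|y_2-sT\tilde x|$ over this subset. Then $|T(x-\tilde x)|\le(2|\xi_2|+1)/s$. By (16), $\|P(x-\tilde x)\|\le5$ on an event which depends only on $\xi_2$ and whose probability tends to one as $s\to\infty$.

Lemma 2.1 provides a bounded method $M_0$ for $(A_0,S_0)$ with error at most $\frac{11}2\mathcal E(A_0,S_0)$ on $5B_F$. We use

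$$M(y)=\tilde S\tilde x+M_0(y_1-A_0P\tilde x).$$

On that event its conditional error, given $\xi_2$, is at most $\frac{11}2\mathcal E(A_0,S_0)$. Elsewhere its error is bounded independently of $s$. It remains to take $s$ large. ∎

**Proof of Theorem 6.1.** We construct, by induction, finite rank operators $A_k$ and $S_k=L_kA_k$ and positive numbers $\delta_k,\varepsilon_k$.

The space $X_k=\bigcap_{i<k}\ker A_i$ has finite codimension. It is therefore infinite-dimensional, and it has type 2 only if $X$ does. By Theorems 4.1 and 5.1, $\Lambda(X_k,Z)=\infty$. Choose a problem $(A_0,S_0)$ on a finite-dimensional $F_k\subset X_k$ with ratio greater than $18k$. Append to $A_0$ an injective block of norm at most one. By Lemma 2.1(c), we then have an injective $A_0$ and a ratio greater than $6k$.

With $\tilde A,\tilde S$ from Proposition 6.1 put

$$S_k=\beta_k\tilde S,\qquad A_k=\delta_k\tilde A,\qquad \varepsilon_k=6\beta_k\,\mathcal E(A_0,S_0).$$

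Choose first $\beta_k>0$ and then $0<\delta_k\le1/k$ so small that

$$\|S_k\|\le2^{-k}\varepsilon_i\ \text{ and }\ \|A_k\|\le2^{-k}\delta_i\ \text{ for all } i<k,\qquad \delta_k\sum_{i<k}\ell(L_i)\le\varepsilon_k.$$

The operators $A=(A_1,A_2,\dots)$ and $S=\sum_kS_k$ are compact.

At the noise level $\delta_k$, recover $S_ix$ by $L_i$ for $i<k$, recover $S_kx$ as in Proposition 6.1, and ignore the remaining terms. This shows that $\mathcal E(A,S,\delta_k)\le3\varepsilon_k$.

On $F_k$ all earlier blocks vanish. There, $A$ consists of $\delta_kA_0$ and further observations of norm at most $\delta_k$, while $S$ differs from $\beta_kS_0$ by at most $\varepsilon_k$. Lemma 2.1(c) gives

$$k\varepsilon_k\le\mathcal E^{\rm lin}(\delta_kA_0,\beta_kS_0,\delta_k)\le3\,\mathcal E^{\rm lin}(A,S,\delta_k)+\varepsilon_k.$$

The ratio at $\delta_k$ is thus at least $(k-1)/9$. ∎

**Proof of Theorem 1.1.** Theorem 3.1 shows that (i) implies (ii), with $c=320\,T_2(X)C_2(Z)$. Clearly (ii) implies (iii). Theorem 6.1 shows that (iii) implies (i). ∎

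**Example 1.** Let $X=W^\mu_p(0,1)$ with integer $\mu\ge0$, and let $Z=L_r(0,1)$, where $1\le p,r\le\infty$. The space $X$ is isomorphic to $L_p(0,1)$. So data-functional strategies have optimal order for all $A$ and $S$ exactly when $r\le2\le p<\infty$.

For $Z=X$, Kwapień's theorem [13] states that a space has both type 2 and cotype 2 exactly when it is isomorphic to a Hilbert space. Hence linear methods have optimal order for all $A$ and all $S:X\to X$ if and only if $X$ is isomorphic to a Hilbert space.

## 7. SUMMARY

For one functional, restricting to precomputed linear methods costs only a constant factor, whatever the solution space is. For quantities with values in an infinite-dimensional space, and infinite-dimensional $X$, this remains true for all problems precisely under type 2 and cotype 2. In that range the Gaussian modulus $\Omega$ takes over the role of the classical modulus of continuity, for complete data and for any given design.

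The characterization concerns all operators between two spaces. Outside this range an individual problem may still admit an order-optimal linear method. Theorem 6.1 asserts that some problem does not, along a sequence of noise levels, and it gives no rate for the divergence. The proofs of necessity use the Gaussian noise in an essential way, and we make no corresponding claim for exact data or bounded deterministic noise.
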